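# Designing Workflow Portfolios beyond Concave Recovery: A Sharp Approximation Threshold for Every Selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that runs several AI workflows on a task and then selects one answer must decide how to divide its executions among the workflows. Sharp guarantees for this problem assume that each further correct answer helps the selector less than the previous one. Voting and threshold verification violate this assumption. We determine the polynomial-time approximability of the problem for every fixed nondecreasing recovery curve, under deterministic or stochastic execution. The threshold is the value of an explicit game over compound Poisson distributions. A linear program, rounded in blocks of repeated executions, comes arbitrarily close to it, and exceeding it is NP-hard. The hardness follows from a theorem that involves no selector: it is NP-hard to distinguish pools containing a portfolio with any prescribed coverage statistics from pools in which every portfolio has approximately mixed compound Poisson statistics. Under deterministic execution, every quorum rule has threshold exactly $1-1/e$. Under stochastic execution, and unless P = NP, a constant-factor approximation exists if and only if the selector can sometimes recover a lone correct answer. We also find the exact threshold at every fixed run size when deterministic workflows are reached through a pricing oracle.

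**Keywords:** workflow portfolios; voting; nonconcave coverage; repeated execution; compound Poisson distribution; hardness of approximation

## 1. Introduction

Organizations that automate recurring decisions with language models often run several workflows on the same case and let a selector choose among the answers. Abdolmaleki, Jasin and Wang (2026), henceforth AJW, model this practice as a portfolio problem. The firm allocates execution slots to workflows, possibly giving several slots to one workflow. A *recovery curve* converts the number of correct outputs into the probability of a correct decision. When the curve is concave, AJW solve a linear program (LP), fill the slots independently, and lose at most $1/e$ in net value.

Many selectors are not concave. Consider a claims desk that acts only when three executions pass verification. Two correct outputs are then worth nothing, so a portfolio that is correct three times on half of the claims beats one that is correct twice on all of them. The firm wants some overlap among its workflows, but not too much. AJW note that their certificate does not cover voting or threshold verification, and they leave such selectors open.

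The omitted case appears much harder. If each workflow may be used only once, a quorum of two already encodes the densest $k$-subgraph problem, whose approximability is far from settled. The portfolio problem differs in one respect: the firm may repeat a workflow. We show that this feature permits a complete answer to the following question.

*For a given selector, how much of the value of the best portfolio can an efficient method secure, and how should that method use repetition?*

**Related literature.** The concave case was settled by a line of work running from Feige (1998) to Barman, Fawzi and Fermé (2021), whose threshold is a ratio involving the Poisson distribution. For general rewards, the closest result we know is a logarithmic approximation by Koutecký et al. (2017). Section 2 gives details.

**Our contributions.** Our first contribution is a sharp threshold for every selector (Theorem 1). We define a game in which the firm chooses how to group its slots into blocks and an adversary chooses the difficulty of the task. The game determines which multiplicative and additive guarantees are possible. Every guarantee it permits is achieved in polynomial time, up to an arbitrarily small error and with no loss on execution cost. Every other guarantee is NP-hard.

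Our second contribution explains why blocks are optimal (Theorem 2). A pool may contain workflows whose successes are coordinated in any prescribed way. In the worst case, no efficient method can exploit more coordination than it could create itself by drawing workflows independently and repeating them.

Our third contribution evaluates the game (Section 5). With deterministic execution, S-shaped curves retain the classical factor $1-1/e$, which is exact for every quorum. The worst curve that saturates at $t$ correct outputs has threshold $\Theta(\log\log t/\log t)$. Stochastic execution changes the picture: every quorum of two or more becomes inapproximable within any constant factor.

Our fourth contribution treats implicit workflow classes (Theorem 3). At every fixed run size and for every nondecreasing curve, a finite version of the game gives the best guarantee obtainable from a pricing oracle. Under majority voting, that guarantee is attained by repeating the most accurate workflow.

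**Organization of the paper.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the threshold theorem and its two ingredients. Section 5 derives its consequences, Section 6 turns to implicit classes, and Section 7 concludes. Proofs are collected in the appendix.

## 2. Related Literature

*Concave coverage.* Feige (1998) proved that $1-1/e$ is optimal for maximum coverage. Barman et al. (2020), Dudycz et al. (2020) and Barman, Fawzi and Fermé (2021) obtained tight ratios for concave rewards, and Fahrbach et al. (2026) accelerated the algorithms. Our reduction uses their partition gadget. Their soundness analyses rely on concavity, which makes an uneven use of the budget unprofitable. For a nonconcave reward, uneven solutions can be the best ones, and our task is to describe all of them.

*Nonconcave coverage.* Without repetition, threshold rewards inherit the difficulty of densest subgraph problems (Skowron et al. 2016). For densest $k$-subgraph, known approximation ratios are polynomial (Bhaskara et al. 2010), and almost-polynomial hardness holds under the exponential time hypothesis (Manurangsi 2017). Special structure, such as intervals, allows approximation schemes (Alimi et al. 2026). Koutecký et al. (2017) choose $k$ members of an independence system under arbitrary element-specific rewards. They obtain ratio $\Omega(1/\log k)$ by repeating solutions in blocks whose sizes are powers of two. Repetition in blocks is therefore not new. What is new here is that a suitable mixture of block sizes is exactly optimal for each curve.

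*Hardness methods.* Theorem 1 resembles the theorem of Raghavendra (2008), in which one relaxation is optimal for a whole class of problems, although we assume only P ≠ NP. Theorem 2 is in the spirit of the quasi-random PCP of Khot (2006). Mixing verifiers appear in Holmerin and Khot (2004), and hiding a question among random ones is a standard device, used for example by Moshkovitz (2014). Our oracle bound hides a good solution among indistinguishable ones, as in Vondrák (2013), using an ε-net argument (Haussler and Welzl 1987).

## 3. Model

We first describe the portfolio problem, following AJW. We then introduce the two quantities that the threshold compares.

### 3.1 Deployment setting

**Tasks and workflows.** There are $n$ tasks and a finite pool $\mathcal M$ of workflows. An execution of workflow $g$ costs $c_g\ge0$ and is correct on task $i$ with probability $a_{ig}$, independently of other executions. The nonzero probabilities, which we call *levels*, lie in
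$$A_L=\{1/L,2/L,\dots,1\}\qquad\text{or}\qquad A_\infty=\mathbb Q\cap(0,1].$$
The case $L=1$ is deterministic execution. A finite $L$ covers estimates based on $L$ trial runs, and $L=\infty$ is the unrestricted stochastic model.

**Selector.** A recovery curve is a nondecreasing function $\psi:\mathbb Z_+\to\mathbb Q\cap[0,1]$ with $\psi(0)=0$ and $\psi(r)=1$ for all $r\ge t$, for some integer $t\geq1$. The *quorum* curve is $\psi(r)=\mathbf 1\{r\ge t\}$.

**Deployment objective.** A portfolio of size $k$ is a vector $\mathbf m\in\mathbb Z_+^{\mathcal M}$ with $\sum_gm_g=k$. Its accuracy, cost and net value are
$$J(\mathbf m)=\frac1n\sum_{i=1}^n\mathbb E\,\psi\Big(\sum_g\mathrm{Bin}(m_g,a_{ig})\Big),\qquad C(\mathbf m)=\sum_gc_gm_g,\qquad \Pi(\mathbf m)=J(\mathbf m)-\gamma C(\mathbf m),$$
where $\gamma\ge0$. The curve $\psi$ and the parameter $L$ are fixed. The input consists of the pool, the costs, $\gamma$, and $k$ written in unary.

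**Remark 1 (Run size).** Adding a free workflow that never succeeds lets the firm choose any run size up to $k$. AJW also let the curve $\psi_k$ depend on $k$. If these curves converge uniformly to a nondecreasing limit with supremum one, then for large $k$ they are within $\varepsilon$ of a curve of the above form, and Theorem 1 applies up to that error. AJW's voting selector with false-acceptance probability of the form $\omega/k$ is an example. Section 6 allows any nondecreasing $\psi_k$ at a fixed $k$.

### 3.2 Loads and the envelope benchmark

A *load* is a nonnegative vector $x=(x_a)_{a\in A_L}$ with finite support. Write $\|x\|=\sum_ax_a$ and $\bar x=\sum_aax_a$. A possibly fractional allocation $z$ places on task $i$ the load $x_i(z)$, whose coordinate $a$ is $\sum_{g:a_{ig}=a}z_g$. An integer load $r$ yields accuracy
$$F(r)=\mathbb E\,\psi\Big(\sum_a\mathrm{Bin}(r_a,a)\Big).$$
The *envelope* is the accuracy that perfect coordination could extract from an average load $x$:
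$$U(x)=\sup\{\mathbb E F(r):\ r\text{ is a random integer load with finitely many values and }\mathbb Er\le x\}.$$
For $L=1$, a load is a number and $U$ is the least concave majorant of $\psi$.

### 3.3 Block rounding

Let $z\ge0$ have total $k$, and let $\mathbf b=(b_1,\dots,b_s)$ be a partition of the integer $k$. *Block rounding* draws $s$ workflows independently from the distribution $z/k$ and gives $b_j$ slots to the $j$th draw. The resulting portfolio has size $k$ and mean $z$, so cost is preserved in expectation. The expected accuracy on a task depends only on its load $x$, and we denote it by $\Phi_{\mathbf b}(x)$. AJW's rounding is the case in which every block has size one.

A *block profile* records the share $\theta_b$ of slots placed in blocks of size $b$. It belongs to
$$\Theta=\Big\{\theta\in\mathbb R_+^{\{1,2,\dots\}}:\ \sum_b\theta_b\le1\Big\}.$$
As $k$ grows, the rounded load approaches the compound Poisson vector $N_\theta(x)$ with coordinates
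$$N_\theta(x)_a=\sum_{b\ge1}b\cdot\mathrm{Poi}(x_a\theta_b/b),$$
where all Poisson variables are independent. Define $V_\theta(x)=\mathbb EF(N_\theta(x))$.

**Definition 1 (Admissible guarantee).** A pair $(\alpha,\Delta)\in\mathbb R_+^2$ is *admissible* if there is a probability distribution $\pi$ on $\Theta$ such that
$$\mathbb E_{\theta\sim\pi}V_\theta(x)\ \ge\ \alpha\,U(x)-\Delta\qquad\text{for every load }x.\tag{1}$$
Let $\alpha_L(\psi)$ be the largest $\alpha$ for which $(\alpha,0)$ is admissible. Let $\Delta_L(\psi)$ be the smallest $\Delta$ for which $(1,\Delta)$ is admissible.

The next lemma gives the adversary's side of this game. It also shows that the admissible set is closed, so both extremes exist.

**Lemma 1 (Bounds and duality).**

1. For every load, $\frac1{4t}\min\{\bar x,1\}\le U(x)\le\min\{\bar x,1\}$ and $V_\theta(x)\le\min\{\bar x,1\}$.
2. A pair $(\alpha,\Delta)$ is inadmissible if and only if some finitely supported distribution $\mu$ on loads satisfies
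$$\max_{\theta\in\Theta}\mathbb E_{x\sim\mu}V_\theta(x)\ <\ \alpha\,\mathbb E_{x\sim\mu}U(x)-\Delta.\tag{2}$$

## 4. The Approximation Threshold of a Selector

This section states the main theorem and then presents the algorithm and the hardness result behind it.

**Theorem 1 (Sharp threshold).** Fix a recovery curve $\psi$ and $L\in\{1,2,\dots,\infty\}$.

1. If $(\alpha,\Delta)$ is admissible, then for every $\varepsilon>0$ a deterministic polynomial-time algorithm returns a portfolio $\widehat{\mathbf m}$ of size $k$ such that
$$\Pi(\widehat{\mathbf m})\ \ge\ (\alpha-\varepsilon)J(\mathbf m)-\Delta-\gamma C(\mathbf m)\qquad\text{for every portfolio }\mathbf m\text{ of size }k.$$
2. If $(\alpha,\Delta)$ is inadmissible, then it is NP-hard to find a portfolio of size $k$ with $J(\widehat{\mathbf m})\ge\alpha\max_{\mathbf m}J(\mathbf m)-\Delta$.

Thus, unless P = NP, $\alpha_L(\psi)$ is the best approximation ratio for accuracy and $\Delta_L(\psi)$ is the best additive loss in net value. Both are meant up to an arbitrarily small error. The hardness holds even when execution is free.

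### 4.1 Relaxation and rounding

To keep the LP small when $L=\infty$, we move loads to a grid $A_G$. Let $x^\circ$ be obtained from $x$ by splitting the mass at each level $a$ between the two adjacent multiples of $1/G$, in the proportions that preserve the mean $a$. Mass sent to zero is discarded. The map $x\mapsto x^\circ$ is linear and preserves $\bar x$. For finite $L$, set $G=L$ and $x^\circ=x$.

**Lemma 2 (Bounded blocks suffice).** Let $(\alpha,\Delta)$ be admissible and let $\varepsilon\in(0,1)$. There are integers $B$, $G$ and $k_0$ such that, for every $k\ge k_0$, some random partition $\mathbf b$ of $k$ with parts at most $B$ satisfies
$$\mathbb E\,\Phi_{\mathbf b}(x)\ge(\alpha-16t\varepsilon)\,U(x^\circ)-\Delta\qquad\text{for every load with }\|x\|\le k.$$

The relaxation gives each task a distribution $p_i$ over integer loads $r\in\{0,\dots,D\}^{A_G}$:
$$\begin{aligned}\max_{z,p\ge0}\quad&\frac{\alpha'}n\sum_i\sum_rp_{ir}F(r)-\gamma C(z)\\ \text{s.t.}\quad&\sum_gz_g=k,\qquad\sum_rp_{ir}=1,\qquad\sum_rp_{ir}\,r\le x_i(z)^\circ\quad(i=1,\dots,n).\end{aligned}\tag{3}$$
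The constants $\alpha'$ and $D$, like $B$, $G$ and $k_0$, do not depend on the input. They are specified in the appendix.

**Algorithm 1 (Envelope relaxation with block rounding).**

1. If $k<k_0$, enumerate all portfolios and return the best.
2. Otherwise solve (3) to obtain $z$.
3. For each partition of $k$ with parts at most $B$, compute the expected net value of block rounding from $z$. Keep the best partition.
4. Assign workflows to its blocks one at a time, each time maximizing the conditional expected net value.

### 4.2 Repetition is the only coordination that can be guaranteed

The *load law* of a portfolio $\mathbf m$ on a group of tasks is the distribution of $x_i(\mathbf m)$ for a uniformly random task $i$ in the group. Distances between laws are in total variation.

**Theorem 2 (Compound Poisson universality).** Fix a finite set $A$ of levels. Fix distributions $P_1,\dots,P_S$ on $\mathbb Z_+^A$ with finite support, rational probabilities and means $x^1,\dots,x^S$. Fix positive rationals $\mu_1,\dots,\mu_S$ summing to one, and constants $\beta\ge1$ and $\varepsilon>0$.

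Given an integer $k$ and a pool with levels in $A$ whose tasks form $S$ groups in proportions $\mu_s$, it is NP-hard to distinguish between the following cases.

- **Yes.** Some portfolio of $k$ distinct workflows has load law within $\varepsilon$ of $P_s$ on every group $s$.
- **No.** For every portfolio of size at most $\beta k$, there is a random profile $\theta\in\Theta$ such that, on every group $s$, the load law is within $\varepsilon$ of the law of $N_\theta(\beta x^s)$.

The laws $P_s$ are arbitrary. In the No case only their means survive, and a single random profile describes all the groups. A constant factor $\beta$ of extra compute merely rescales the loads.

The role of repetition can be seen in the proof. In a reduction from Label Cover, a solution may spend its budget on a few vertices and take many labels at each. This produces clusters of correlated successes, which is the usual obstacle to proving hardness for dense subgraph problems. We do not try to exclude such solutions. We show instead that their clusters arrive approximately as a Poisson process. Repeating workflows produces the same clusters, so the algorithm can match these solutions.

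## 5. Consequences for Deterministic and Stochastic Execution

### 5.1 Deterministic execution

Call $\psi$ *S-shaped with tangent point* $b\ge1$ if its least concave majorant is linear on $[0,b]$ and equals $\psi$ at every integer from $b$ on. This includes every curve that is first convex and then concave.

**Corollary 1 (Deterministic thresholds).**

1. Every S-shaped curve has $\alpha_1(\psi)\ge1-1/e$. Every quorum curve has $\alpha_1(\psi)=1-1/e$ and $\Delta_1(\psi)=1/e$.
2. The smallest value of $\alpha_1(\psi)$ among curves that saturate by $t$ is $\Theta(\log\log t/\log t)$ as $t\to\infty$.
3. Every concave curve has $\alpha_1(\psi)=\inf_{x>0}\mathbb E\psi(\mathrm{Poi}(x))/U(x)$.

Part 3 is a consistency check: it recovers the ratio of Barman, Fawzi and Fermé (2021). Part 1 gives a simple rule for S-shaped curves, namely to repeat each drawn workflow $b$ times. Blocks of size one give no positive ratio against $U$ for a quorum $t\ge2$, since their accuracy is $O(x^2)$ at small loads.

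### 5.2 Stochastic execution

Repeating a stochastic workflow $b$ times yields about $ab$ correct outputs on a task with level $a$. A block that meets the quorum on a hard task wastes slots on an easy one. The next result measures this conflict.

**Corollary 2 (Stochastic dichotomy).** If $\psi(1)>0$, then $\alpha_L(\psi)\ge(1-1/e)\psi(1)$ for every $L\le\infty$. If $\psi(1)=0$, then $\alpha_\infty(\psi)=0$, and for finite $L$,
$$\frac1{16t\ell}\le\alpha_L(\psi)\le\frac{16t}{\ell},\qquad\text{where }\ell=1+\lfloor\log_2L\rfloor.$$

Under concave recovery, AJW's rounding guarantee carries over from deterministic to stochastic execution. Corollary 2 shows that no such transfer is possible in general.

### 5.3 Abstention

Theorem 2 uses levels only as labels, so it also applies to objectives that are not monotone. Suppose that a deterministic workflow may be correct, be wrong, or return no answer. With $r_1$ correct and $r_2$ wrong candidates, a Plackett–Luce selector of strength $\lambda$ succeeds with probability $\lambda r_1/(\lambda r_1+r_2)$, taken to be zero if there are no candidates.

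**Corollary 3 (Abstention).** Fix $\lambda\ge1$, $\beta\ge1$ and $\varepsilon>0$. When workflows may abstain, it is NP-hard to distinguish pools in which some portfolio of size $k$ has accuracy at least $1-\varepsilon$ from pools in which every portfolio of size at most $\beta k$ has accuracy at most $\varepsilon$.

The guarantees for Plackett–Luce selection therefore depend on every execution producing a candidate.

## 6. Optimization over an Implicit Workflow Class

We now fix the run size $k$ and any nondecreasing rational curve $\psi_k:\{0,\dots,k\}\to[0,1]$ with $\psi_k(0)=0$. Execution is deterministic. The workflows form a finite class $\mathcal G$ that the firm cannot list. Given task prices $w\ge0$, a *pricing oracle* returns a workflow maximizing $\sum_iw_ia_{ig}-\gamma c_g$, together with its correctness vector and cost. The firm can deploy only workflows that the oracle has returned.

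Let $U_k$ be the least concave majorant of $\psi_k$ on $[0,k]$. Call $(\alpha,\Delta)$ *$k$-admissible* if some random partition $\mathbf b$ of $k$ satisfies $\mathbb E\Phi_{\mathbf b}(x)\ge\alpha U_k(x)-\Delta$ for all $x\in[0,k]$.

**Theorem 3 (Pricing-oracle threshold).**

1. If $(\alpha,\Delta)$ is $k$-admissible and $\alpha$ is rational, then polynomially many oracle calls suffice to find $\widehat{\mathbf m}$ with $\Pi(\widehat{\mathbf m})\ge\alpha J(\mathbf m)-\Delta-\gamma C(\mathbf m)$ for every size-$k$ portfolio $\mathbf m$ over $\mathcal G$.
2. If $(\alpha,\Delta)$ is not $k$-admissible, there is $c>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{cn}$ calls has $\mathbb EJ(\widehat{\mathbf m})<\alpha\max_{\mathbf m}J(\mathbf m)-\Delta$ on some class with $n$ tasks and zero costs.

**Corollary 4 (Voting at a fixed run size).** If $\psi_k$ is S-shaped with tangent point $b$, then the ratio $1-(1-b/k)^{\lfloor k/b\rfloor}\ge1/2$ is $k$-admissible with $\Delta=0$. For majority voting with odd $k$, the best such ratio is exactly $(k+1)/(2k)$. It is attained by giving every slot to the most accurate workflow.

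## 7. Conclusion

Concavity is not needed to determine how well a workflow portfolio can be optimized. For each recovery curve, the optimal worst-case method solves an envelope LP and rounds it in blocks, and the shape of the curve determines the block sizes. Repetition is thus the firm's one dependable way to coordinate successes. Its usefulness falls when execution is stochastic, and a selector's ability to act on a single correct answer then decides whether any constant guarantee is possible.

These are worst-case statements, and particular pools may be much easier. The exponent in the running time of Algorithm 1 depends on the curve and on $\varepsilon$. We do not determine the thresholds when repetition is forbidden, or for explicit pools whose curves vary with $k$ outside the scope of Remark 1.

## Appendix: Proofs

We use the standard fact that a binomial or Poisson variable with mean $\nu$ is at least $\lfloor\nu\rfloor$ with probability at least $1/2$. We write $e_a$ for the unit load at level $a$.

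### A.1 Proof of Lemma 1

*Part 1.* In the definitions of $U$ and $V_\theta$, the expected number of correct outputs is at most $\bar x$. The upper bounds follow from $\psi(r)\le\min\{r,1\}$.

For the lower bound, let $n_a=\lceil t/a\rceil\le2t/a$, so that $F(n_ae_a)\ge1/2$. Take $r=n_ae_a$ with probability $ax_a/(2t\max\{1,\bar x\})$, and $r=0$ with the remaining probability. Then $\mathbb Er\le x$ and $\mathbb EF(r)\ge\min\{\bar x,1\}/(4t)$.

*Part 2.* Conditions (1) and (2) are incompatible, as one sees by averaging (1) over $\mu$.

For the converse, give $\Theta$ the metric $d(\theta,\theta')=\sum_b|\theta_b-\theta_b'|/b$, under which it is compact. Coupling the Poisson variables gives $|V_\theta(x)-V_{\theta'}(x)|\le\|x\|\,d(\theta,\theta')$. Hence, for each $x$, the distributions $\pi$ satisfying (1) at $x$ form a closed subset of the weakly compact space of distributions on $\Theta$.

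If the pair is inadmissible, finitely many of these subsets, for loads $x^1,\dots,x^S$, have empty intersection. The vectors $\big(\mathbb E_\pi V_\theta(x^s)-\alpha U(x^s)+\Delta\big)_{s\le S}$ then form a compact convex set disjoint from $\mathbb R_+^S$. A strictly separating hyperplane has a nonnegative normal, which we scale to a distribution $\mu$. Taking $\pi$ to be a point mass gives (2). ∎

### A.2 Proof of Lemma 2

Let $\pi$ satisfy (1). Put $\rho=\varepsilon/t$ and $X=4t/(\rho\varepsilon)$. By dominated convergence, choose $B$ with $\mathbb E_\pi\sum_{b>B}\theta_b\le\varepsilon/X$. Choose $k_0\ge(2B^2X/\varepsilon)^2$ and, if $L=\infty$, choose $G\ge BX/\varepsilon$.

Draw $\theta\sim\pi$. For each $b\le B$, form $n_b=\lfloor(1-\rho)k\theta_b/b\rfloor$ blocks of size $b$. At least $\rho k$ slots remain, and we make each a *spare* block of size one.

Fix $x$, and put $y=x^\circ$ and $\omega=\min\{\bar x,1\}$. By Lemma 1, $\omega\le4tU(y)$. It therefore suffices to show
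$$\mathbb E\Phi_{\mathbf b}(x)\ge\mathbb E_\pi V_\theta(y)-4\varepsilon\omega.\tag{4}$$

*Case $\bar x\ge X$.* The number of correct outputs in spare blocks is binomial with mean $\nu\ge\rho X=4t/\varepsilon$. By Chebyshev's inequality, it is below $t$ with probability at most $4/\nu\le\varepsilon$. Thus $\Phi_{\mathbf b}(x)\ge1-\varepsilon$, and (4) holds because $\omega=1$.

*Case $\bar x<X$.* Here $\bar x/X\le\omega$. Ignore the spare blocks, which can only help.

The quantity $V_\theta(y)$ is the accuracy of an experiment with $\mathrm{Poi}(k\theta_b/b)$ blocks of each size $b$. Each block independently receives level $a$ with probability $y_a/k$, and level zero otherwise. A block of size $b$ contains a correct output with probability at most $b\bar x/k$. We modify this experiment in four steps, each losing at most $\varepsilon\omega$ in expectation.

1. Delete each block independently with probability $\rho$. Given all outputs, some set of at most $t$ blocks already attains the realized value of $\psi$. This set survives with probability at least $1-t\rho$. The loss is at most $\varepsilon V_\theta(y)\le\varepsilon\omega$.
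2. Delete the blocks larger than $B$. The loss is at most $\bar x\,\mathbb E_\pi\sum_{b>B}\theta_b\le\varepsilon\omega$.
3. Replace the Poisson number of blocks of size $b$ by $n_b$, the integer part of its mean. On average, at most $\sqrt k+1\le2\sqrt k$ blocks of each size are added or removed. The loss is at most $\sum_{b\le B}2\sqrt k\cdot b\bar x/k\le2B^2\bar x/\sqrt k\le\varepsilon\omega$.
4. If $L=\infty$, replace $y$ by $x$. For any $f$ with values in $[0,1]$, the map $p\mapsto\mathbb Ef(\mathrm{Bin}(b,p))$ has second derivative at most $2b^2$ in absolute value. The random grid rounding of $a$ has mean $a$ and variance at most $a/G$. By Taylor's theorem, rounding changes the law of a block's correct count by at most $b^2a/G$ in total variation. The loss is at most $\sum_bn_bb^2\bar x/(kG)\le B\bar x/G\le\varepsilon\omega$.

The final experiment is block rounding at load $x$ without the spare blocks. This proves (4). ∎

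### A.3 Proof of Theorem 2

We reduce from Label Cover. An instance is a biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, where $|\mathcal V|\ge2$. It has alphabets $\Gamma$ for $\mathcal U$ and $\Sigma$ for $\mathcal V$, and a map $p_e:\Sigma\to\Gamma$ on each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $p_e(\sigma(v))=\sigma(u)$.

For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than an $\eta$ fraction (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form).

**Construction.** We use integers $H,W,T$ and a soundness $\eta$, all chosen at the end. We require that each $Hx^s_a$ be an integer at least as large as every value that coordinate $a$ takes under $P_s$. Put $h=H\max_s\|x^s\|$.

The workflows are the pairs $(\mathbf v,\boldsymbol\ell)\in\mathcal V^T\times\Sigma^T$, and $k=|\mathcal V|^T$.

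A *port at* $u\in\mathcal U$ is drawn as follows. Choose a uniform edge $e=(u,v)$ at $u$ and a uniform position $q\in\{1,\dots,T\}$. Form a tuple $\mathbf v$ with $v_q=v$ and the other coordinates independent and uniform. The port *projects* $\boldsymbol\ell\in\Sigma^T$ to $p_e(\ell_q)\in\Gamma$. If $u$ is uniform, then $\mathbf v$ is uniform on $\mathcal V^T$, by biregularity.

A task of group $s$ is an outcome of the following experiment.

1. Choose $u$ uniformly. For each $a\in A$, draw $Hx^s_a$ independent ports at $u$, called the ports of level $a$.
2. Independently for each $y\in\Gamma$, draw $r^y\sim P_s$. For each $a$, choose a uniform subset of $r^y_a$ ports of level $a$. Let $I_y$ be the union of these subsets.
3. If two ports have the same tuple, give every workflow level zero. Otherwise, give $(\mathbf v,\boldsymbol\ell)$ level $a$ if some port $j$ of level $a$ has tuple $\mathbf v$ and projects $\boldsymbol\ell$ to a label $y$ with $j\in I_y$. Give it level zero if there is no such port.

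There are polynomially many outcomes, and their probabilities have a common denominator of polynomial size. Listing outcomes with multiplicity gives unweighted tasks, with the groups in proportions $\mu_s$.

We record two facts. First, each port lies in a given $I_y$ with probability exactly $1/H$. Second, two ports share a tuple, which we call a *collision*, with probability at most $h^22^{1-T}$.

**Yes case.** Let $\sigma$ satisfy all edges. For each tuple $\mathbf v$, take the workflow with $\boldsymbol\ell=(\sigma(v_1),\dots,\sigma(v_T))$. Every port at $u$ projects the chosen workflow of its tuple to $\sigma(u)$. Unless there is a collision, the load is $r^{\sigma(u)}$, which has law $P_s$.

**No case.** Fix a portfolio $\mathbf m$ of size at most $\beta k$, and fix a group $s$. Write $x=x^s$.

*Step 1: Remove heavy tuples.* The *weight* of a tuple $\mathbf v$ is $\sum_{\boldsymbol\ell}m_{\mathbf v,\boldsymbol\ell}$, and its average is at most $\beta$. Call a tuple *heavy* if its weight exceeds $W$. By Markov's inequality, some port has a heavy tuple with probability at most $h\beta/W$.

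Delete all executions at heavy tuples, and let $w(\mathbf v)\in[0,W]$ be the remaining weight. For a port $j$, let $M_j(y)$ be the number of remaining executions at its tuple whose label it projects to $y$. If there is no collision and no heavy tuple, then coordinate $a$ of the load equals
$$\sum_{j\text{ of level }a}\ \sum_{y\in\Gamma}M_j(y)\,\mathbf 1\{j\in I_y\}.\tag{5}$$

*Step 2: Different ports use different labels.* We claim that two independent ports at a uniform $u$ have $M_j$ and $M_{j'}$ with intersecting supports with probability at most $W^2\eta$.

To see this, label the graph at random. For $u$, draw a port at $u$, choose uniformly among the at most $W$ labels in use at its tuple, and project that label. For $v$, draw a position $q$ and the other coordinates of a tuple with $v_q=v$. Choose uniformly among the labels in use at that tuple, and read coordinate $q$. If no label is in use, choose arbitrarily.

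On a uniform edge $(u,v)$, these two draws are distributed as two independent ports at $u$. If the supports intersect, the edge is satisfied with probability at least $1/W^2$. No labeling satisfies more than an $\eta$ fraction of edges, and the claim follows.

Now condition on $u$ and the ports, and suppose the supports are pairwise disjoint. Each $y$ then occurs in (5) for at most one port. The sets $I_y$ are independent, so the indicators that matter are independent $\mathrm{Bernoulli}(1/H)$ variables.

Define the *ideal load* by replacing all indicators in (5) with independent $\mathrm{Bernoulli}(1/H)$ variables. The laws of the true and ideal loads differ by at most
$$h^22^{1-T}+h\beta/W+h^2W^2\eta.\tag{6}$$

*Step 3: The ideal load is nearly compound Poisson.* Given $u$, the ports' contributions to the ideal load are independent and identically distributed. Their law $Q_u$, supported on $\{0,\dots,W\}$, depends on neither the group nor the level. Its mean is $\kappa_u/H$, where $\kappa_u=\mathbb E[w(\mathbf v)\mid u]$ is the mean weight of a port's tuple. Note that $\mathbb E\kappa_u=\mathbb Ew\le\beta$.

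Replace the number $Hx_a$ of ports of level $a$ by an independent $\mathrm{Poi}(Hx_a)$ number. On average, at most $\sqrt{Hx_a}$ terms are added or removed, and each is nonzero with probability at most $\kappa_u/H$. Averaged over $u$, the law changes by at most
$$\beta\sum_a\sqrt{x_a/H}.\tag{7}$$
Given $u$, the coordinates are now independent compound Poisson variables. In coordinate $a$, jumps of size $b$ have rate $x_aHQ_u(b)$.

*Step 4: The budget is spread evenly over $u$.* Define
$$f_q(v)=\mathbb E[w(\mathbf v)\mid v_q=v]-\mathbb Ew$$
for a uniform tuple $\mathbf v$. The variables $f_q(v_q)$ are the projections of $w-\mathbb Ew$ onto mutually orthogonal subspaces. Hence $\sum_q\mathbb Ef_q^2\le\operatorname{Var}w\le W^2$.

The difference $\kappa_u-\mathbb Ew$ is the average of $f_q(v)$ over positions $q$ and edges $(u,v)$ at $u$. Jensen's inequality and biregularity give $\mathbb E(\kappa_u-\mathbb Ew)^2\le W^2/T$. Therefore $\mathbb E(\kappa_u-\beta)^+\le W/\sqrt T$.

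Set
$$\theta_b(u)=\frac{H\,b\,Q_u(b)}{\max\{\beta,\kappa_u\}}.$$
Since $\sum_bHbQ_u(b)=\kappa_u$, this profile lies in $\Theta$. It does not depend on $s$. The vector $N_{\theta(u)}(\beta x)$ is obtained from the vector of Step 3 by keeping each jump with probability $\beta/\max\{\beta,\kappa_u\}$. The deleted jumps have total rate at most $\|x\|(\kappa_u-\beta)^+$. Averaged over $u$, the law changes by at most
$$\|x\|W/\sqrt T.\tag{8}$$

**Parameters.** Choose $H$ so that (7) is at most $\varepsilon/4$ for every group. This fixes $h$. Choose $W$ with $h\beta/W\le\varepsilon/4$. Choose $T$ so that (8) plus $h^22^{1-T}$ is at most $\varepsilon/4$ for every group. Finally choose $\eta$ with $h^2W^2\eta\le\varepsilon/4$.

The errors (6)–(8) then sum to at most $\varepsilon$. The required random profile is $\theta(u)$ for uniform $u$. ∎

### A.4 Proof of Theorem 1

*Part 1.* Since $U(te_1)=1$, admissibility implies $\alpha-\Delta\le1$. Thus $\alpha J-\Delta\le J$ for all $J\in[0,1]$, and enumeration meets the guarantee when $k<k_0$.

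Let $k\ge k_0$. Take a rational $\alpha'$ between $(\alpha-17t\varepsilon)^+$ and $(\alpha-16t\varepsilon)^+$. Take $D$ with $\mathbb P(\mathrm{Bin}(D,1/G)\ge t)\ge1-\varepsilon$. Then (3) has polynomial size.

Fix a portfolio $\mathbf m$ and set $z=\mathbf m$. On task $i$, round the level of each execution independently to the grid, preserving its mean. This gives a random integer load $r$ with mean $x_i(\mathbf m)^\circ$. Each execution is still independently correct with its original probability, so $\mathbb EF(r)$ is the accuracy of $\mathbf m$ on task $i$.

Cap each coordinate of $r$ at $D$. This does not increase the mean, and it either leaves $r$ unchanged or leaves $F(r)\ge1-\varepsilon$. The value of (3) is therefore at least $\alpha'(1-\varepsilon)J(\mathbf m)-\gamma C(\mathbf m)$.

Now let $(z,p)$ solve (3). By the definition of $U$, we have $\sum_rp_{ir}F(r)\le U(x_i(z)^\circ)$. Block rounding preserves expected cost. By Lemma 2, some partition with parts at most $B$ therefore has expected net value at least the value of (3) minus $\Delta$.

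There are at most $(k+1)^B$ such partitions. All expectations in Algorithm 1 are computed exactly by convolving the laws of the blocks' correct counts. Step 4 never lowers the conditional expectation. Hence
$$\Pi(\widehat{\mathbf m})\ge\alpha'(1-\varepsilon)J(\mathbf m)-\Delta-\gamma C(\mathbf m).$$
Rescaling $\varepsilon$ proves Part 1.

*Part 2.* Lemma 1 gives loads $x^1,\dots,x^S$ and weights $\mu_s$ satisfying (2). The inequality is strict, so we may take the weights to be positive rationals. Put $u=\mathbb E_\mu U$ and $v=\max_\theta\mathbb E_\mu V_\theta$. Choose $\delta>0$ with $v+\delta<\alpha(u-2\delta)-\Delta$.

For each $s$, choose a finitely supported law $P_s$ with mean at most $x^s$ and $\mathbb E_{P_s}F\ge U(x^s)-\delta$. We can make its probabilities rational by moving a little mass to the zero load.

Apply Theorem 2 with $\beta=1$ and error $\delta$. In the Yes case, $\max J\ge u-2\delta$. In the No case, $\max J\le v+\delta$, because $V_\theta$ is nondecreasing in the load. A portfolio with $J\ge\alpha\max J-\Delta$ would distinguish the two cases. ∎

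### A.5 Proof of Corollary 1

*Part 1.* For an S-shaped curve, $U$ is a nonnegative combination of the functions $\min\{x,u\}$ with $u\ge b$. Use only blocks of size $b$. The count is then $bN$ with $N\sim\mathrm{Poi}(x/b)$, and $\psi(bN)=U(bN)$. As in AJW's rounding proof, we use
$$\min\{bN,u\}\ge u\big(1-(1-b/u)^N\big).\tag{9}$$
The right side has expectation $u(1-e^{-x/u})\ge(1-1/e)\min\{x,u\}$. Thus $(1-1/e,0)$ is admissible. Since $U\le1$, so is $(1,1/e)$.

For the converse we use Feige's inequality, proved by Fu et al. (2026) and Nie and Wei (2026). It states that a sum $Y$ of finitely many independent nonnegative variables, each with mean at most one, satisfies $\mathbb P(Y<\mathbb EY+1)\ge1/e$.

Let $0<x<t$. The variable $N_\theta(x)$ is a sum of $d$ independent variables with means at most $x/d$. After scaling, the inequality gives $\mathbb P(N_\theta(x)<x+x/d)\ge1/e$. For large $d$ we have $x+x/d\le t$. For the quorum curve, it follows that $V_\theta(x)\le1-1/e$ for every $\theta$, while $U(x)=x/t$. Letting $x\uparrow t$ proves both equalities.

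*Part 2, lower bound.* Let $M\ge2$ be an integer with $M^{M-1}\ge t$. Let $0=v_0<v_1<\dots<v_p\le t$ be the corners of $U$. They are integers at which $U=\psi$, and $U=1$ beyond $v_p$. Call the segment $[v_l,v_{l+1}]$ *long* if $v_{l+1}>Mv_l$. There are at most $1+\log_Mt\le M$ long segments.

With probability $1/2$, use only blocks of size one. For each long segment, with probability $1/(2M)$, use only blocks of size $v_{l+1}$. The first choice contributes at least $\psi(v_l)/4$ whenever $x\ge v_l$. This is at least $U(x)/(4M)$ beyond $v_p$. It is also at least $U(x)/(4M)$ on a segment that is not long, where concavity gives $U(x)\le M\psi(v_l)$.

On a long segment, the second choice adds at least
$$\frac{1}{2M}\big(1-e^{-x/v_{l+1}}\big)\psi(v_{l+1})\ge\frac{x\,\psi(v_{l+1})}{4Mv_{l+1}},$$
and $U(x)\le\psi(v_l)+x\psi(v_{l+1})/v_{l+1}$. Hence $\alpha_1(\psi)\ge1/(4M)$.

*Part 2, upper bound.* For an integer $M\ge2$, let $t_j=M^{4j}$ for $j=0,\dots,M$. For $r\ge1$, let $\psi(r)=\sqrt{t_j/t_M}$, where $j$ is the largest index with $t_j\le r$.

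Fix $j\ge1$ and let $x_j=t_j/M$. Then $U(x_j)\ge\psi(t_j)/M$. Considering the ranges $r<t_j$, $t_j\le r<M^4t_j$ and $r\ge M^4t_j$ shows that
$$\psi(r)\le\psi(t_j)\Big[M^{-2}+\mathbf 1\{r\ge t_j\}+\frac r{M^2t_j}\Big].$$
Capping the jumps of $N_\theta(x_j)$ at $t_j$ does not change whether it reaches $t_j$. Markov's inequality for the square of the capped variable gives
$$\mathbb P\big(N_\theta(x_j)\ge t_j\big)\le M^{-2}+M^{-1}\sum_b\theta_b\min\{b/t_j,\,t_j/b\}.$$
Consequently,
$$V_\theta(x_j)/U(x_j)\le3/M+\sum_b\theta_b\min\{b/t_j,\,t_j/b\}.$$
For each $b$, these minima sum over $j$ to at most $4$. Averaging over $j=1,\dots,M$ gives $\alpha_1(\psi)\le7/M$.

In both bounds we may take $M=\Theta(\log t/\log\log t)$, with $M^{4M}\le t$ in the second.

*Part 3.* A $\mathrm{Poi}(y)$ variable is the average of $b$ independent copies of $b\,\mathrm{Poi}(y/b)$. Apply Jensen's inequality to the concave function $U$, one block size at a time, and then use monotonicity. This gives $V_\theta(x)\le\mathbb E\psi(\mathrm{Poi}(x))$ for every $\theta$, with equality when $\theta_1=1$. ∎

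### A.6 Proof of Corollary 2

With $\theta_1=1$, the number of correct outputs is $\mathrm{Poi}(\bar x)$. Hence
$$V_\theta(x)\ge\psi(1)(1-e^{-\bar x})\ge(1-1/e)\psi(1)U(x),$$
which proves the first claim.

For finite $L$, give share $1/(2\ell)$ to each block size $t2^j$, for $j=0,\dots,\ell$. For each level $a$, choose $j$ with $1\le a2^j<2$. Blocks of that size and level arrive at rate at least $ax_a/(4\ell t)$. Each contains at least $t$ correct outputs with probability at least $1/2$. Thus
$$V_\theta(x)\ge1-e^{-\bar x/(8\ell t)}\ge\frac{\min\{\bar x,1\}}{16\ell t}\ge\frac{U(x)}{16\ell t}.$$

Now let $\psi(1)=0$, and consider the load $x=\xi e_a$ with $0<\xi\le1$. Positive recovery requires either two blocks or one block with two correct outputs. Therefore
$$V_\theta(x)\le\xi^2+\sum_b\frac{\xi\theta_b}b\min\{1,a^2b^2\}=\xi^2+\xi a\sum_b\theta_b\min\{ab,1/(ab)\}.$$
Lemma 1 gives $U(x)\ge\xi a/(4t)$. If $\pi$ satisfies (1) with $\Delta=0$, letting $\xi\to0$ yields
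$$\alpha\le4t\,\mathbb E_\pi\sum_b\theta_b\min\{ab,1/(ab)\}.$$
Average this over the $\ell$ levels $a=2^j/L$ with $0\le j<\ell$. For each $b$ the minima sum to at most $4$, so $\alpha_L(\psi)\le16t/\ell$. Finally, $\alpha_\infty(\psi)\le\alpha_L(\psi)$ for every $L$, so $\alpha_\infty(\psi)=0$. ∎

### A.7 Proof of Corollary 3

Apply Theorem 2 with one group and two labels, "correct" and "wrong", reading level zero as abstention. Use error $\delta$, a rational number with $0<\delta\le\min\{\varepsilon,1\}/2$. Let $P_1$ put mass $1-\delta$ on $(1,0)$ and mass $\delta$ on $(0,M)$. In the Yes case, the accuracy is at least $1-2\delta$.

In the No case, fix $\theta$ and condition on the number and sizes of the jumps of $N_\theta(\beta x^1)=(N_1,N_2)$. Each jump is labeled "correct" with probability $(1-\delta)/(1-\delta+\delta M)\le1/(\delta M)$. Recovery is at most $\lambda N_1/(N_1+N_2)$, whose expectation is therefore at most $\lambda/(\delta M)$. The accuracy is at most $\lambda/(\delta M)+\delta$, which is at most $\varepsilon$ for large $M$. ∎

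### A.8 Proof of Theorem 3

*Part 1.* Maximize $\frac\alpha n\sum_iU_k(x_i(z))-\gamma C(z)$ over $z\ge0$ with total $k$. This is AJW's relaxation with the nondecreasing concave curve $\alpha U_k$. The pricing oracle separates the workflow constraints of its dual. The ellipsoid method thus finds an optimal $z$ of polynomial support with polynomially many calls (Grötschel et al. 1988).

Since $U_k\ge\psi_k$, the optimal value is at least $\alpha J(\mathbf m)-\gamma C(\mathbf m)$. By $k$-admissibility, block rounding with the best partition loses at most $\Delta$ in expectation. Derandomize it as in Algorithm 1.

*Part 2.* The argument of Lemma 1, with partitions in place of $\Theta$, gives a distribution $\mu$ on finitely many loads in $[0,k]$, with rational weights, such that
$$v:=\max_{\mathbf b}\mathbb E_\mu\Phi_{\mathbf b}<\alpha u-\Delta,\qquad\text{where }u:=\mathbb E_\mu U_k.$$
Choose $\delta>0$ with $v+2\delta<\alpha(u-2\delta)-\Delta$, and put $c=\delta^2/(2k)$. For $n$ a multiple of the denominators of $\mu$, assign loads $x_i$ to the tasks in proportions $\mu$. Let $Q$ be the product distribution on $\{0,1\}^n$ with means $x_i/k$.

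The class contains $N=\lceil e^{2cn}\rceil$ *decoys* drawn independently from $Q$. It also contains $k$ *planted* workflows, drawn independently of the decoys as follows. Independently on each task, draw a count from a law on $\{0,\dots,k\}$ with mean $x_i$ and expected recovery $U_k(x_i)$. Make a uniform subset of that many planted workflows correct. Each planted workflow then has law $Q$. The oracle breaks ties by a fixed order that lists the decoys first.

With probability $1-o(1)$, the following three statements hold.

1. The portfolio of all planted workflows has accuracy at least $u-\delta$. This is Hoeffding's inequality.
2. Every size-$k$ portfolio of decoys has accuracy at most $v+\delta$. Each such portfolio has mean accuracy $\mathbb E_\mu\Phi_{\mathbf b}\le v$, where $\mathbf b$ lists its multiplicities. There are at most $N^k\le2^ke^{\delta^2n}$ of them, and each fails with probability at most $e^{-2\delta^2n}$.
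3. Every open halfspace of $Q$-measure above $n^3/N$ contains a decoy. Halfspaces cut out at most $2^{n^2}$ subsets of $\{0,1\}^n$ when $n\ge2$, and each subset of that measure misses all decoys with probability at most $e^{-n^3}$.

Fix decoys satisfying statements 2 and 3, fix the algorithm's random choices, and run it on the decoys alone. For each of its queries, the vectors that score strictly above every decoy form an open halfspace with no decoy. This halfspace has measure at most $n^3/N$.

The planted workflows are independent of these queries. Adding them therefore changes some answer with probability at most $e^{cn}kn^3/N=o(1)$. If no answer changes, the algorithm deploys only decoys.

Averaged over the random class, the algorithm's accuracy is at most $v+\delta+o(1)$, while the optimum is at least $u-\delta-o(1)$. For large $n$, some class thus violates the guarantee. ∎

### A.9 Proof of Corollary 4

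Use $s=\lfloor k/b\rfloor$ blocks of size $b$, and place any leftover slots in one more block, which can only help. The function $U_k$ is a nonnegative combination of the functions $\min\{x,u\}$ with $b\le u\le k$. Apply (9) with $N\sim\mathrm{Bin}(s,x/k)$ to get
$$\mathbb E\min\{bN,u\}\ge u\Big(1-\big(1-\tfrac{bx}{ku}\big)^s\Big)\ge\big(1-(1-b/k)^s\big)\min\{x,u\}.$$
The last step holds because the middle expression is concave and nondecreasing in $x$ on $[0,k]$, vanishes at zero, and equals the right side at $x=u$. Since $b/k>1/(s+1)$, the ratio is at least $1-(s/(s+1))^s\ge1/2$.

For majority voting, $U_k(x)=\min\{1,2x/(k+1)\}$. A single block gives $\Phi_{\mathbf b}(x)=x/k\ge\frac{k+1}{2k}U_k(x)$. Its accuracy is that of one workflow, so the most accurate workflow does at least as well.

In any partition, at most one block is a majority by itself. Hence $\Phi_{\mathbf b}(x)\le x/k+x^2$ for every $\mathbf b$. Letting $x\to0$ shows that no larger ratio is $k$-admissible. ∎
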